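\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\tm}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Hinf}{\mathcal{H}_\infty}

\title{\textbf{A correlation test for certified identification in linear switching control under arbitrary disturbances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

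\begin{document}
\maketitle

\begin{abstract}
We study the identification of a partially observed linear plant that is one of $N$ known models, from a single trajectory generated by candidate controllers that may destabilize it. For Gaussian noise of known size, Sun and Jadbabaie solved this problem in $\widetilde{\cO}(N^2d_x)$ steps, and later in $\cO(\alpha\log^3N)$ steps, where $\alpha\le N$ is an independence number. We give a sequential procedure that is told nothing about the disturbances. It returns a wrong model with probability at most $\delta$ for \emph{every} disturbance sequence that is independent of the exploratory input, however large. If the disturbances are Gaussian, or independent with finite variance, or bounded and non-stochastic, it stops after $\cO(\log(N/\delta))$ steps. No switching is needed: any one candidate controller may be kept in the loop, even a destabilizing one. The bound does not involve the state, input or output dimension, and it requires neither observability nor an instability margin. Its constant is quadratic in the controller gain, and a lower bound shows that this cannot be improved, even with adaptive switching and known Gaussian noise.
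\end{abstract}

\section{Introduction}

Finite-sample system identification asks how long a trajectory must be before it reveals the system that produced it. Most answers assume that the trajectory does not explode and that the noise follows a known law. A supervisor that has to choose a controller for an unknown plant can rely on neither. The controller it tries may be destabilizing, and the disturbances may be biased, correlated or heavy-tailed. We show that both assumptions can be dropped when the plant belongs to a known finite collection.

We use the model of Sun and Jadbabaie~\cite{sj24}. There are $N\ge2$ known models $(C_i,A_i,B_i)$, and the plant is the one with the unknown index $i_\star$. Model $i$ evolves as
\[
x_{t+1}=A_ix_t+B_iv_t+w_t,\qquad y_t=C_ix_t+\eta_t,\qquad t\ge1,
\]
with $x_t\in\RR^{d_x}$, $v_t\in\RR^{d_u}$ and $y_t\in\RR^{d_y}$. Each model comes with a linear controller that stabilizes it but may destabilize the others. These controllers form a multi-controller~\cite{hespanha}, that is, a linear system whose state $\check x_t$ starts from zero and whose matrices are selected by a switching signal $p_t\in[N]$. The plant receives
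\[
v_t=K(p_t;\check x_t,y_t)+u_t,
\]
where the exploratory inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$ are independent. The supervisor sees $u_t$, $v_t$ and $y_t$, chooses $p_t$, and must name $i_\star$. We call the whole sequence $(x_1,w,\eta)$ the \emph{disturbance}.

For white Gaussian disturbances, the main theorem of~\cite{sj24} finds $i_\star$ with probability $1-\delta$ in
\begin{equation}\label{eq:old}
\widetilde\cO\big(N^2d_x+Nd_x\log(1/\delta)\big)+\cO\big(\log(N^2/\delta)\big)
\end{equation}
steps. The first term is the cost of searching for a stabilizing controller. The same authors reduced the total to $\cO(N\log N\log(N/\delta))$ in~\cite{sj26a}, and to $\cO(\alpha\log^2N\log(N/\delta))$ in~\cite{sj26b}. Here $\alpha\le N$ is the independence number of a graph that records which controllers can evaluate which models. All three algorithms compare the size of a signal with a threshold computed from the noise level, so their guarantees lapse if that level is underestimated.

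Our test accepts a model when its residual is \emph{uncorrelated} with the exploratory input. Under a wrong model this empirical correlation is a quadratic polynomial in fresh Gaussian variables, and its mean is known and nonzero. A disturbance or an exploding state can make such a polynomial erratic, but cannot make it reliably small. The disturbance therefore affects how long we wait, while the bound on the error probability holds regardless.

\paragraph{Contributions.}
\begin{enumerate}[wide, labelindent=3pt, label=\arabic*)]
\item In Section~\ref{sec:id}, we construct a test of one model against another. Its probability of false acceptance is bounded uniformly over all disturbances, in stable and unstable loops alike.
\item In Section~\ref{sec:transfer}, we prove that two models which are separated under the matched controller are separated under every controller. The loss is an explicit dimension-free factor $L$, linear in the controller gain.
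\item In Section~\ref{sec:main}, we prove the main result, Theorem~\ref{thm:main}. For a fixed horizon and signal-to-noise ratio, it replaces~\eqref{eq:old} by $\cO(\min\{L^2,N\}\log(N/\delta))$. It also covers heavy-tailed and non-stochastic disturbances of unknown size. Section~\ref{sec:oneswitch} shows that, under the assumptions of~\cite{sj24} and with stable controllers, one switch removes $L$ from the term that depends on the separation.
\item In Section~\ref{sec:lower}, we prove a lower bound that matches the dependence on $L$, $N$, $\delta$ and the separation. Section~\ref{sec:implications} shows that the test also removes the factor $\log^2N$ from the bound of~\cite{sj26b}, on the graph of that paper.
\end{enumerate}

\subsection{Notations}
The Frobenius and operator norms are $\norm{\cdot}_F$ and $\opnorm{\cdot}$. The symbol $\lesssim$ hides only a universal constant. We fix $c_0=1/1152$ and make no attempt to optimize numerical constants.

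A causal time-invariant system, stable or not, is identified with its impulse response, a formal power series $X=\sum_{l\ge0}X_l\zeta^l$ in the delay $\zeta$. We write $\norm X_h$ for the operator norm of the block lower triangular Toeplitz matrix built from $X_0,\dots,X_h$. This quantity is submultiplicative, and it is at most the $\Hinf$ norm when $X$ is stable. If $X_0=0$, we put $[X]_h=[X_1,\dots,X_h]$ and $|X|_h=\norm{[X]_h}_F$. Then
\begin{equation}\label{eq:norms}
|XY|_h\le|X|_h\norm Y_h,\qquad \norm X_h\le\sum_{l=1}^h\opnorm{X_l}\le\sqrt h\,|X|_h .
\end{equation}
The first inequality comes from the last block row of the product of the two Toeplitz matrices.

The series of model $i$ is $P_i=\sum_{l\ge1}C_iA_i^{l-1}B_i\zeta^l$, and that of controller $k$ is $K_k$. Their closed loop maps $u$ to $y$ through $G_i^{(k)}=P_i(I-K_kP_i)^{-1}=(I-P_iK_k)^{-1}P_i$. Finally, $z_t=[u_{t-1};\dots;u_{t-h}]$.

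\subsection{Literature Review}
Supervisors that rank models by prediction error go back to Morse~\cite{morse}; see also~\cite{hespanha}. Unfalsified control evaluates candidates that are not in the loop~\cite{safonov,baldi}. Our residual is of the coprime-factor type familiar from this literature and from closed-loop identification~\cite{hansen}, and we do not claim it as new.

The closest finite-time results are~\cite{sj24,sj26a,sj26b}. The paper~\cite{sj26a} uses the fact that fresh excitation escapes cancellation with constant probability. The paper~\cite{sj26b} introduces feedback graphs to this problem, and it tests a cross-moment with the exploratory input together with a second moment. With full state observation, bounds logarithmic in $N$ appear in~\cite{ci24}, without a stability assumption, and in~\cite{muehlebach}, under a persistence of excitation assumption.

Correlating residuals with inputs is a standard way to validate a model~\cite{ljung}. The idea that a randomized input gives conclusions valid for any noise appears in the confidence sets of Campi and Weyer~\cite{campi}, and in a related form in dynamic watermarking~\cite{watermark}. Finite-sample rates for partially observed systems with non-Gaussian noise are known when the spectral radius is at most one~\cite{sbr,bakshi}. Our pairwise voting over blocks follows median-of-means tournaments~\cite{lugosi}, and our lower bound adapts the grouped-arm instances used for bandits~\cite{chen,eldowa}.

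\section{Mathematical Preliminaries}

We need one definition and three standard facts. A random vector $Y$ is \emph{$\sigma_0^2$-sub-Gaussian} if $\EE\exp\inner aY\le\exp(\sigma_0^2\norm a^2/2)$ for all $a$.

The first fact is an anti-concentration bound. It requires no upper bound on the variance, which is why it applies in unstable loops.

\begin{lemma}\label{lem:anti}
If $X$ is a polynomial of degree at most two in independent Gaussian variables and $\EE X=1$, then $\Pr(|X|\ge1/2)\ge1/144=8c_0$.
\end{lemma}
\begin{proof}
Gaussian hypercontractivity~\cite[Chapter~5]{janson} gives $\EE X^4\le81(\EE X^2)^2$. By the Paley--Zygmund inequality, $\Pr(X^2\ge\frac14\EE X^2)\ge(3/4)^2/81$. Moreover $\EE X^2\ge1$.
\end{proof}

The second fact is Chernoff's bound, in the two forms we use.

\begin{lemma}\label{lem:count}
Let $S$ be the sum of $s$ indicators adapted to a filtration.
\begin{enumerate}[label=(\alph*), nosep]
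\item If each has conditional probability at least $p$ given the past, then $\Pr(S\le ps/2)\le e^{-ps/8}$.
\item If each has conditional probability at most $10^{-4}$, then $\Pr(S>2c_0s)\le e^{-c_0s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Markov's inequality, with $\EE2^{-S}\le e^{-ps/2}$ in (a) and $\EE e^S\le\exp((e-1)10^{-4}s)\le e^{c_0s}$ in (b).
\end{proof}

The third fact is used only to schedule controllers. The independence number of a digraph is the largest size of a vertex set with no arc between distinct members.

\begin{proposition}[Harutyunyan, Le, Newman and Thomass\'e~\cite{hlnt}]\label{prop:dom}
Consider a digraph with a loop at every vertex and independence number $\alpha$. There is a probability distribution $q$ on its vertices such that $q(\{k:k\to j\})\ge1/(2\alpha)$ for every $j$.
\end{proposition}

\section{Linear System Identification}\label{sec:id}

This section compares two models on a trajectory whose switching signal is \emph{preset}, meaning that it is fixed before the data are seen. The loop may be unstable.

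\subsection{Problem setup}

The following is our only standing assumption on the disturbance.

\begin{assumption}\label{as:indep}
The disturbance $(x_1,w,\eta)$ is independent of the sequence $u$.
\end{assumption}

Every deterministic sequence qualifies. Some restriction of this kind is necessary, because with $x_1=0$, $w=0$ and $\eta=(P_j-P_i)v$, plant $i$ behaves exactly like the undisturbed plant $j$.

For each model $j$ we run an observer that feeds its error through a private copy of controller $j$. Both start from zero at time $1$:
\begin{equation}\label{eq:observer}
\hat x^j_{t+1}=A_j\hat x^j_t+B_j\big(v_t-(K_jr^j)_t\big),\qquad r^j_t=y_t-C_j\hat x_t^j .
\end{equation}
Equivalently, the \emph{residual} is $r^j=(I-P_jK_j)^{-1}(y-P_jv)$. Define
\begin{equation}\label{eq:E}
E^{(k)}_{ji}=(I-P_jK_j)^{-1}(P_i-P_j)(I-K_kP_i)^{-1}.
\end{equation}
The \emph{nominal output} $y^\circ$ is what the true plant would have produced with the same disturbance, with $u\equiv0$, and with its own controller in place from time $1$. It is a function of the disturbance alone.

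\begin{lemma}\label{lem:residual}
\leavevmode
\begin{enumerate}[label=(\alph*), nosep]
\item Whatever inputs are applied, $r^{i_\star}=y^\circ$.
\item Suppose that the switching signal is preset and equals $k$ at times $t-h,\dots,t$. Given the disturbance, $r^j_t$ is an affine function of $u_1,\dots,u_{t-1}$, and its coefficient on $z_t$ is $[E^{(k)}_{ji_\star}]_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=i_\star$, the error $\tilde x=x-\hat x^j$ satisfies $\tilde x_1=x_1$, $\tilde x_{t+1}=A_j\tilde x_t+B_j(K_jr^j)_t+w_t$ and $r^j_t=C_j\tilde x_t+\eta_t$. These are the equations that define $y^\circ$, which proves (a).

With preset switching, the plant, the multi-controller and the observer form a linear system. By superposition, the coefficient of $u_{t-l}$ in $r_t^j$ is the response from rest to an impulse at time $t-l$. For $l\le h$, only controller $k$ acts on this response up to time $t$. Thus $v=(I-K_kP_{i_\star})^{-1}u$ and $y=P_{i_\star}v$, which gives (b).
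\end{proof}

By part (a), the residual of the true model carries no trace of earlier instability. The running time will therefore depend on the disturbance only through $y^\circ$, whose size we now quantify.

A \emph{window} $I$ is a set of $\tau$ consecutive times. For $F=[F_1,\dots,F_h]$ with $\norm F_F=1$, let $\tm_F$ be the matrix that maps the exploratory inputs to the stacked vector $(Fz_t)_{t\in I}$. Then $\norm{\tm_F}_F^2=\tau$ and $\opnorm{\tm_F}^2\le\min\{h,\tau\}$. For a signal $r$ with restriction $r_I$ to the window, put
\[
Q(r;I,F)=\tfrac1\tau\norm{\tm_F^\top r_I}^2 .
\]
This is the power of $r$ on $I$ after a filter with $h$ taps.

\begin{definition}\label{def:level}
A signal $r$ has \emph{level} $(\sigma,\tau_0)$ if
\begin{equation}\label{eq:level}
\Pr\Big(\#\{b\le s:Q(r;I_b,F^b)>\sigma^2\}>2c_0s\Big)\le e^{-c_0s}
\end{equation}
for all $s\ge1$, all $\tau\ge\tau_0$, all disjoint windows $I_1,\dots,I_s$ of length $\tau$, and all fixed $F^1,\dots,F^s$ of unit Frobenius norm.
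\end{definition}

The definition allows a small fraction of the windows to be arbitrarily noisy. To give examples, put $\xi_t=(w_{t-1},\eta_t)$ with $w_0=x_1$. Then $y^\circ_t=\sum_{p=1}^t\Phi_{t-p}\xi_p$, where $\Phi$ is the impulse response of the true matched loop.

\begin{proposition}\label{prop:level}
\leavevmode
\begin{enumerate}[label=(\alph*), nosep]
\item If $(y^\circ_1,\dots,y^\circ_T)$ is $\sigma_0^2$-sub-Gaussian for every $T$, then $y^\circ$ has level $(59\sigma_0,1)$.
\item If $\norm{y^\circ_t}\le\sigma_0$ for all $t$, then $y^\circ$ has level $(\sqrt h\,\sigma_0,1)$.
\item Suppose that the $\xi_t$ are independent and centered, with covariances at most $\nu^2I$. If $\nu\sum_{l\ge n\tau_0}\opnorm{\Phi_l}\le4^{-n}\sigma_0$ for all integers $n\ge0$, then $y^\circ$ has level $(730\sigma_0,\tau_0)$.
\end{enumerate}
\end{proposition}

Part (a) covers the Gaussian model of~\cite{sj24}, in which $x_1$, $w_t$ and $\eta_t$ have covariances $I$, $\sigma_w^2I$ and $\sigma_\eta^2I$. There one may take $\sigma_0=\max\{1,\sigma_w,\sigma_\eta\}\norm\Phi_{\Hinf}$, which is dimension-free. Since the matched loop is stable, part (b) covers every bounded disturbance, and suitable $\sigma_0$ and $\tau_0$ always exist in part (c). The proof is in Appendix~\ref{app:level}.

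\subsection{Testing one model against another}

A \emph{block} is a set of $h+\tau$ consecutive times, and its window consists of the last $\tau$ of them. In each block, Algorithm~\ref{alg:test} estimates the slope of a residual against the signal that a rival model predicts for it. The slope has mean $0$ if the tested model is true, and mean $1$ if the rival is true.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Input: a signal $r$, disjoint blocks with windows $I_1,\dots,I_s$, and nonzero matrices $E_1,\dots,E_s$.
\For{$b=1,\dots,s$}
\State $X_b\gets\big(\tau\sigma_u^2\norm{E_b}_F^2\big)^{-1}\sum_{t\in I_b}\inner{r_t}{E_bz_t}$
\EndFor
\State \Return \textsc{pass} if $\#\{b:|X_b|\ge1/2\}\le4c_0s$, and \textsc{fail} otherwise.
\end{algorithmic}
\caption{Correlation test}\label{alg:test}
\end{algorithm}

\begin{proposition}\label{prop:test}
Let Assumption~\ref{as:indep} hold, and let the blocks and the matrices $E_b$ be fixed. Suppose that, given the disturbance, each $r_t$ is an affine function of $u_1,\dots,u_{t-1}$.
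\begin{enumerate}[label=(\alph*), nosep]
\item If the coefficient of $z_t$ in $r_t$ is $E_b$ for all $b$ and all $t\in I_b$, then the test passes with probability at most $e^{-c_0s}$.
\item Suppose instead that $r$ does not depend on $u$ in the windows, and that it satisfies~\eqref{eq:level} with $F^b=E_b/\norm{E_b}_F$. If $\norm{E_b}_F\ge\beta$ for all $b$ and $\tau\ge80\sigma^2/(\sigma_u^2\beta^2)$, then the test fails with probability at most $2e^{-c_0s}$.
\end{enumerate}
\end{proposition}

Part (a) places no bound on the disturbance or on the state, and $\sigma$ does not occur in the algorithm.

\begin{proof}[Proof sketch]
In (a), condition on the disturbance and on all earlier blocks. Then $X_b$ is a quadratic polynomial with mean $1$, so Lemma~\ref{lem:anti} applies. In (b), $X_b$ is conditionally a centered Gaussian, with variance at most $1/80$ in nearly all blocks. Appendix~\ref{app:test} gives the full proof.
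\end{proof}

\section{Algorithm for identification in switching control}

To test $j$ against $i$ under controller $k$, we need $|E^{(k)}_{ji}|_h$ to be bounded away from zero. We assume separation only under the matched controller.

\begin{assumption}\label{as:sep}
There are $h\ge1$ and $\gamma>0$ such that $|G^{(j)}_i-G^{(j)}_j|_h\ge\gamma$ for all $i\ne j$.
\end{assumption}

This is the separation condition of~\cite{sj26b}, weakened from the operator norm to the Frobenius norm. It follows from the separation of closed-loop Markov parameters used in~\cite{sj24,sj26a}.

\subsection{Separation under a mismatched controller}\label{sec:transfer}

Define
\begin{equation}\label{eq:L}
g=\max_{j,k}\norm{K_j-K_k}_h,\qquad H=\max_j\norm{G_j^{(j)}}_h,\qquad L=1+g\big(H+\gamma\sqrt h\big).
\end{equation}
The number $H$ is at most the largest $\Hinf$ norm of a matched loop. The number $g$ is always finite. For stable controllers it is at most twice their largest $\Hinf$ norm, while for unstable ones it may grow with $h$. No norm of an open-loop plant or of a mismatched loop enters $L$.

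\begin{proposition}\label{prop:transfer}
For all $i$ and $j$ we have $E^{(j)}_{ji}=G_i^{(j)}-G_j^{(j)}$. If $|E^{(j)}_{ji}|_h\ge\gamma$, then $|E^{(k)}_{ji}|_h\ge\gamma/L$ for every $k$.
\end{proposition}

\begin{proof}
Substituting $P_i-P_j=(I-P_jK_j)P_i-P_j(I-K_jP_i)$ in~\eqref{eq:E} gives the first claim. Put $D=E^{(j)}_{ji}$, so that $G_i^{(j)}=G_j^{(j)}+D$. By~\eqref{eq:E},
\[
D=E^{(k)}_{ji}(I-K_kP_i)(I-K_jP_i)^{-1}=E^{(k)}_{ji}\Big(I+(K_j-K_k)\big(G_j^{(j)}+D\big)\Big).
\]
With $d=|D|_h$, the inequalities~\eqref{eq:norms} give $d\le|E^{(k)}_{ji}|_h\,(1+gH+g\sqrt h\,d)$. The function $d\mapsto d/(1+gH+g\sqrt h\,d)$ is increasing, and it equals $\gamma/L$ at $d=\gamma$.
\end{proof}

The monotonicity in the last step is what handles instability. The number $d$ may be exponentially large in $h$, and this only improves the bound.

\subsection{Main algorithm and guarantees}\label{sec:main}

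For $0<\beta\le\gamma$, draw an arc $k\to j$ when $|E^{(k)}_{ji}|_h\ge\beta$ for all $i\ne j$. Let $\alpha_\beta\le N$ be the independence number of this digraph. By Proposition~\ref{prop:transfer}, every vertex has a loop, and \emph{all} arcs are present when $\beta\le\gamma/L$.

An \emph{$s$-schedule} is a list of at most $4\alpha_\beta s$ controllers in which, for every $j$, at least $s$ entries $k$ satisfy $k\to j$. Appendix~\ref{app:main} shows that the schedules used below exist. They are chosen in advance. When $\beta\le\gamma/L$, any one controller repeated $s$ times is an $s$-schedule.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Input: the models and controllers, the horizon $h$, the threshold $\beta$, and the error probability $\delta$.
\State Apply the exploratory input and run the observers~\eqref{eq:observer} throughout.
\For{epochs $\ell=1,2,\dots$}
\State $\tau_\ell\gets2^\ell h$ and $s_\ell\gets\lceil c_0^{-1}\log(8N\ell^2/\delta)\rceil$.
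\State Follow an $s_\ell$-schedule, holding each entry $k_b$ for a block of $h+\tau_\ell$ steps.
\For{$j=1,\dots,N$}
\State Select the first $s_\ell$ blocks of this epoch with $k_b\to j$.
\State For each $i\ne j$, run Algorithm~\ref{alg:test} on these blocks with $r=r^j$ and $E_b=[E^{(k_b)}_{ji}]_h$.
\State If all of these tests pass, \Return $j$.
\EndFor
\EndFor
\end{algorithmic}
\caption{Certified identification}\label{alg:main}
\end{algorithm}

To state the result, put
\[
\kappa=\frac{\sigma^2}{\sigma_u^2\gamma^2},\qquad \Psi(m)=m\log\frac{N\log(3m)}\delta .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:indep} and~\ref{as:sep} hold, and let $0<\delta\le1/2$ and $0<\beta\le\gamma$.
\begin{enumerate}[label=(\alph*)]
\item For every disturbance, Algorithm~\ref{alg:main} returns an index other than $i_\star$ with probability at most $\delta$.
\item If $y^\circ$ has level $(\sigma,\tau_0)$, then with probability at least $1-\delta$ the algorithm returns $i_\star$ after
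\[
T\lesssim\alpha_\beta\,\Psi\Big(h+\tau_0+\frac{\sigma^2}{\sigma_u^2\beta^2}\Big)
\]
steps. In particular, for $\beta=\gamma/L$ any single controller may be used throughout, and
\begin{equation}\label{eq:new}
T\lesssim\Psi\big(h+\tau_0+\kappa L^2\big).
\end{equation}
\end{enumerate}
If the level is known, one epoch suffices, and $\Psi(m)$ may be replaced by $m\log(N/\delta)$.
\end{theorem}

In the Gaussian setting of~\cite{sj24,sj26a,sj26b} the level is known. The better of the choices $\beta=\gamma/L$ and $\beta=\gamma$ then gives
\begin{equation}\label{eq:gauss}
T\lesssim\min\big\{h+\kappa L^2,\ \alpha_\gamma(h+\kappa)\big\}\log(N/\delta).
\end{equation}
The first alternative removes the first term of~\eqref{eq:old} altogether, at the price of the constant $L^2$. The second holds for any controller gain and is at most $N(h+\kappa)\log(N/\delta)$. Neither uses observability, and mismatched loops may be marginally stable.

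\begin{proof}[Proof sketch]
A wrong model can be returned only by passing its test against $i_\star$, and Proposition~\ref{prop:test}(a) makes this unlikely in every epoch. The residual of the true model is $y^\circ$. By Proposition~\ref{prop:test}(b), it passes all its tests once the windows are long enough. The epoch lengths grow geometrically, so the last epoch dominates the time. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\subsection{A sharper bound with one switch}\label{sec:oneswitch}

In~\eqref{eq:new}, the factor $L^2$ multiplies $1/\gamma^2$, whereas the second term of~\eqref{eq:old} has no such factor. It can be removed under the additional hypotheses of~\cite{sj24}, which we use in the following form.

\begin{assumption}\label{as:two}
(i) If controller $k$ stabilizes two distinct models $i$ and $j$, then $|G^{(k)}_i-G^{(k)}_j|_h\ge\gamma$.
(ii) There is $h_0\ge1$ such that $|G^{(j)}_i-G^{(j)}_j|_{h_0}\ge1$ whenever controller $j$ does not stabilize model $i$.
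\end{assumption}

Part (i) is the separation assumed in~\cite{sj24}. For stable controllers, part (ii) follows from the other two assumptions of that paper, as we show next. Let $\varrho\ge1$ bound the $\Hinf$ norms of all $K_j$ and all $G_j^{(j)}$. Let it also bound the $\ell_2$ norms of three free responses from a unit initial state: $v$ and $y$ in any matched loop, and the output of any controller in isolation.

\begin{lemma}\label{lem:explosive}
Suppose that the controllers are stable. Suppose also that every closed loop which is not stable has an eigenvalue $\lambda$ with $|\lambda|\ge1+\varepsilon_a$ and a corresponding unit eigenvector $(x,\check x)$ with $\norm{C_ix}\ge\varepsilon_c$, where $\varepsilon_a>0$ and $0<\varepsilon_c\le1$. Then Assumption~\ref{as:two}(ii) holds with $h_0=\lceil\log(7\varrho^3/\varepsilon_c)/\log(1+\varepsilon_a)\rceil$.
\end{lemma}

Let $L_0$ be the constant in~\eqref{eq:L} with $(h_0,1)$ in place of $(h,\gamma)$. In the setting of the lemma, $L_0\le1+2\varrho(\varrho+\sqrt{h_0})$.

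\begin{theorem}\label{thm:two}
Under Assumptions~\ref{as:indep} and~\ref{as:two}, there is a procedure that switches at most once and, for every disturbance, returns a wrong index with probability at most $\delta$. Suppose further that, under each controller that stabilizes the plant, the output with $u\equiv0$ has level $(\sigma,\tau_0)$ for both horizons $h$ and $h_0$. Then, with probability at least $1-\delta$, the procedure returns $i_\star$ after
\[
T\lesssim\Psi\big(h_0+\sigma^2L_0^2/\sigma_u^2+h+\tau_0+\kappa\big)
\]
steps.
\end{theorem}

As in~\cite{sj24}, the procedure first finds a stabilizing controller and then identifies the plant under it. The first stage now takes logarithmic time, and the second does not wait for the transient to decay. Lemma~\ref{lem:explosive} and Theorem~\ref{thm:two} are proved in Appendix~\ref{app:two}.

\subsection{A lower bound}\label{sec:lower}

The next result applies to every strategy, including those that know the noise law and switch adaptively at each step.

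\begin{theorem}\label{thm:lower}
Let $a,n\ge1$ be integers with $N=an\ge2$, and let $0<\gamma\le1$ and $0<\delta\le1/8$. Take $\sigma_u=1$ and independent standard Gaussian $x_1$, $w_t$ and $\eta_t$. There is a collection that satisfies Assumption~\ref{as:sep} with $h=2$, has $L\le6\sqrt a$ and $\alpha_\gamma\le a$, and has level $(59\sqrt8,1)$, for which the following holds. If a strategy returns the true index within $T$ steps with probability at least $1-\delta$ under each model, then
\[
T\ge\frac{a}{56\gamma^2}\log\frac N{a\delta}.
\]
\end{theorem}

On this collection, either alternative in~\eqref{eq:gauss} gives $T\lesssim a\gamma^{-2}\log(N/\delta)$. The two bounds agree up to a universal constant whenever $a\le\sqrt N$ or $\delta\le1/N$. In that range and for a fixed horizon, \eqref{eq:gauss} is therefore the minimax rate. The case $a=N$ shows that a bound sublinear in $N$ cannot be free of both the gain and the dimensions. The case $a=1$ satisfies Assumption~\ref{as:two}, so the term $\kappa\log(N/\delta)$ in Theorem~\ref{thm:two} is also necessary.

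\begin{proof}[Proof sketch]
The models form $a$ groups, each with its own weak input channel. A controller drives one of these channels strongly, and the exploratory input drives all of them weakly. One step then yields total information of order $\gamma^2$, while each group requires information of order $\log(n/\delta)$. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

\subsection{Implications for estimator-based supervisory control}\label{sec:implications}

The observers~\eqref{eq:observer} form a multi-estimator in the sense of~\cite{morse,hespanha}. What changes is the monitoring signal. A classical supervisor looks for the smallest residual, and a large disturbance can make a wrong residual the smallest. Ours looks for the residual that does not respond to the exploratory input. The block length plays the role of a dwell time. In~\cite{sj24} the dwell time grows after each destabilizing controller, but by Lemma~\ref{lem:residual}(a) the length we need does not depend on past switching.

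The graph of~\cite{sj26b} is defined through different residuals, so its independence number $\alpha$ need not equal $\alpha_\gamma$. Our test applies to those residuals too. For each of its arcs $k\to j$ and each $i\ne j$, Section~3 of~\cite{sj26b} constructs a scalar signal $r_t$. It is linear in the data collected under controller $k$ at times $t-\tau_{\rm obs}-h,\dots,t$, where $\tau_{\rm obs}$ is an observer burn-in. If $j$ is true, $r_t$ is a linear function of the independent Gaussian noises $w$ and $\eta$ at those times, with variance at most a known $\bar\sigma^2$. If $i$ is true, its coefficient on $z_t$ is known and has norm at least $\gamma$. With $\bar\kappa=\bar\sigma^2/(\sigma_u^2\gamma^2)$, the bound of~\cite{sj26b} is of order $\alpha(\tau_{\rm obs}+h+h\bar\kappa\log^2N)\log(N/\delta)$.

\begin{corollary}\label{cor:graph}
In the setting of~\cite{sj26b}, the true index can be found with probability at least $1-\delta$ in $T\lesssim\alpha(\tau_{\rm obs}+h+h\bar\kappa)\log(N/\delta)$ steps.
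\end{corollary}
\begin{proof}
Run one epoch of Algorithm~\ref{alg:main} with this graph and these residuals, taking $E_b$ to be the coefficient just described. Hold each controller for $\tau_{\rm obs}$ extra steps before its block. For the true model, the variables $Q(r;I_b,F^b)$ are independent, and each has mean at most $h\bar\sigma^2$ because $\opnorm{\tm_F}^2\le h$. Markov's inequality and Lemma~\ref{lem:count}(b) give~\eqref{eq:level} with $\sigma^2=10^4h\bar\sigma^2$. Take $\tau=\lceil80\sigma^2/(\sigma_u^2\gamma^2)\rceil$. By Proposition~\ref{prop:test}, the error probability is at most $3Ne^{-c_0s_1}\le\delta$. The schedule has at most $4\alpha s_1$ blocks.
\end{proof}

\section{Conclusion}

A partially observed linear plant can be identified among $N$ candidates in $\cO(\log(N/\delta))$ steps, in any dimension and under any one candidate controller. The error guarantee holds for all disturbances that are independent of the exploratory input, and the stopping time adapts to their size.

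Three questions remain. Our lower bound does not address the dependence on $h$, or the iterated logarithm paid for an unknown level. We have not tried to minimize the growth of the state during the experiment. Finally, Lemma~\ref{lem:residual} cancels large signals exactly, which requires the plant to belong to the collection. Misspecified finite collections are studied in~\cite{ci26}, and it would be useful to know how much misspecification can be tolerated under destabilizing output feedback.

\begin{thebibliography}{99}\small

\bibitem{sj24} H.~Sun and A.~Jadbabaie. A least-square method for non-asymptotic identification in linear switching control. arXiv:2404.08120, 2024.

\bibitem{sj26a} H.~Sun and A.~Jadbabaie. Online learning for supervisory switching control. arXiv:2603.14762, 2026.

\bibitem{sj26b} H.~Sun and A.~Jadbabaie. Finite-time analysis of supervisory switching control via graph-structured model evaluation. arXiv:2611.36397, 2026.

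\bibitem{bakshi} A.~Bakshi, A.~Liu, A.~Moitra, and M.~Yau. A new approach to learning linear dynamical systems. In \emph{STOC}, 2023.

\bibitem{baldi} S.~Baldi, G.~Battistelli, E.~Mosca, and P.~Tesi. Multi-model unfalsified adaptive switching supervisory control. \emph{Automatica}, 46(2), 2010.

\bibitem{campi} M.~C. Campi and E.~Weyer. Non-asymptotic confidence sets for the parameters of linear transfer functions. \emph{IEEE Trans. Automatic Control}, 55(12), 2010.

\bibitem{ci24} N.~Chatzikiriakos and A.~Iannelli. Sample complexity bounds for linear system identification from a finite set. arXiv:2409.11141, 2024.

\bibitem{ci26} N.~Chatzikiriakos and A.~Iannelli. Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387, 2026.

\bibitem{chen} H.~Chen, Y.~He, and C.~Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

\bibitem{eldowa} K.~Eldowa, E.~Esposito, T.~Cesari, and N.~Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. arXiv:2305.15383, 2023.

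\bibitem{hansen} F.~Hansen, G.~Franklin, and R.~Kosut. Closed-loop identification via the fractional representation: Experiment design. In \emph{American Control Conference}, 1989.

\bibitem{hlnt} A.~Harutyunyan, T.-N. Le, A.~Newman, and S.~Thomass\'e. Domination and fractional domination in digraphs. \emph{Electronic J. Combinatorics}, 25(3), 2018. arXiv:1708.00423.

\bibitem{hespanha} J.~P. Hespanha. Tutorial on supervisory control. Lecture notes for the workshop \emph{Control using Logic and Switching}, 2001.

\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{ljung} L.~Ljung. \emph{System Identification: Theory for the User}. Prentice Hall, second edition, 1999.

\bibitem{lugosi} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. European Mathematical Society}, 22(3), 2020.

\bibitem{morse} A.~S. Morse. Supervisory control of families of linear set-point controllers, Part 1: Exact matching. \emph{IEEE Trans. Automatic Control}, 41(10), 1996.

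\bibitem{muehlebach} M.~Muehlebach, Z.~He, and M.~I. Jordan. The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910, 2025.

\bibitem{safonov} M.~G. Safonov and T.-C. Tsao. The unfalsified control concept and learning. \emph{IEEE Trans. Automatic Control}, 42(6), 1997.

\bibitem{watermark} B.~Satchidanandan and P.~R. Kumar. Dynamic watermarking: Active defense of networked cyber-physical systems. \emph{Proceedings of the IEEE}, 105(2), 2017.

\bibitem{sbr} M.~Simchowitz, R.~Boczar, and B.~Recht. Learning linear dynamical systems with semi-parametric least squares. In \emph{COLT}, 2019.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:level}}\label{app:level}

Fix windows $I_1,\dots,I_s$ in increasing order and filters $F^1,\dots,F^s$. Write $Q_b=Q(y^\circ;I_b,F^b)$.

\paragraph{Part (a).}
Let $Y$ stack the restrictions of $y^\circ$ to the windows. Let $M$ be block diagonal with blocks $\tm_{F^b}^\top/\sqrt\tau$. Then $\sum_bQ_b=\norm{MY}^2$, $\norm M_F^2=s$ and $\opnorm M\le1$. For an independent standard Gaussian vector $\omega$,
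\[
\EE\exp\frac{\norm{MY}^2}{4\sigma_0^2}=\EE\exp\frac{\inner{M^\top\omega}{Y}}{\sqrt2\,\sigma_0}\le\EE\exp\frac{\norm{M^\top\omega}^2}4=\det\big(I-\tfrac12MM^\top\big)^{-1/2}\le e^{s/2}.
\]
The last step uses $-\log(1-x)\le2x$ on $[0,1/2]$. Hence $\sum_bQ_b\le6\sigma_0^2s$ with probability at least $1-e^{-s}$. On this event, at most $6s/59^2<2c_0s$ of the $Q_b$ exceed $(59\sigma_0)^2$.

\paragraph{Part (b).}
Since $\opnorm{\tm_F}^2\le h$, every $Q_b$ is at most $h\sigma_0^2$.

\paragraph{Part (c).}
Let $t_b$ be the last time in $I_b$, and let $t_0=0$. Let $y^{(c)}$ be the part of $y^\circ$ produced by the $\xi_p$ with $t_{c-1}<p\le t_c$. Put $Q_{b,c}=Q(y^{(c)};I_b,F^b)$. The triangle inequality gives
\begin{equation}\label{eq:split}
\sqrt{Q_b}\le\sum_{c\le b}\sqrt{Q_{b,c}} .
\end{equation}
The linear map from the $c$th group of noises to $y^{(c)}_{I_b}$ involves only lags $l\ge\max\{0,b-c-1\}\tau_0$. Its operator norm is at most the sum of $\opnorm{\Phi_l}$ over these lags. So $y^{(c)}_{I_b}$ is centered, with covariance at most $16^{1-(b-c)}\sigma_0^2I$. Since $\norm{\tm_F}_F^2=\tau$, we get $\EE Q_{b,c}\le16^{1-(b-c)}\sigma_0^2$.

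Put $\sigma=730\sigma_0$. Say that $c$ \emph{spoils} $b\ge c$ if $\sqrt{Q_{b,c}}>2^{-(b-c)-1}\sigma$. By Markov's inequality, this has probability at most $64\cdot730^{-2}\,4^{-(b-c)}$. Let $W_c$ be the number of windows that $c$ spoils. If $W_c>n$, then $c$ spoils some $b\ge c+n$. Hence $\Pr(W_c>n)\le86\cdot730^{-2}\,4^{-n}$, and
\[
\EE e^{W_c}=1+(e-1)\sum_{n\ge0}e^n\Pr(W_c>n)\le1+\frac{462}{730^2}\le e^{c_0}.
\]
The $W_c$ depend on disjoint groups of noises, so they are independent. Therefore $\Pr(\sum_cW_c>2c_0s)\le e^{-c_0s}$. By~\eqref{eq:split}, every window with $Q_b>\sigma^2$ is spoiled by some $c$, which proves~\eqref{eq:level}. \qed

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

Number the blocks in increasing order. For $t\in I_b$, all inputs that make up $z_t$ belong to block $b$. Let $\mathcal F_b$ be generated by the entire disturbance and by the exploratory inputs that precede block $b$. By Assumption~\ref{as:indep}, the inputs of block $b$ are independent of $\mathcal F_b$. The variables $X_1,\dots,X_{b-1}$ are $\mathcal F_b$-measurable.

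\paragraph{Part (a).}
Condition on $\mathcal F_b$. For $t\in I_b$, both $r_t$ and $z_t$ are affine in the inputs of block $b$. So $X_b$ is a polynomial of degree at most two in these inputs. By hypothesis, $r_t-E_bz_t$ involves none of $u_{t-1},\dots,u_{t-h}$, so it is conditionally independent of the centered vector $z_t$. It follows that
\[
\EE\big[\inner{r_t}{E_bz_t}\,\big|\,\mathcal F_b\big]=\EE\norm{E_bz_t}^2=\sigma_u^2\norm{E_b}_F^2 .
\]
These are Gaussian integrals for a fixed value of the disturbance, so no moment assumption is involved. Thus $X_b$ has conditional mean $1$, and Lemma~\ref{lem:anti} gives $\Pr(|X_b|\ge1/2\mid\mathcal F_b)\ge8c_0$. Lemma~\ref{lem:count}(a) with $p=8c_0$ completes the proof.

\paragraph{Part (b).}
Condition on the disturbance, which fixes $r$ in the windows. The $X_b$ are then independent centered Gaussian variables with variances
\[
\frac{\sigma_u^2\norm{E_b}_F^2\,\norm{\tm_{F^b}^\top r_{I_b}}^2}{\big(\tau\sigma_u^2\norm{E_b}_F^2\big)^2}=\frac{Q(r;I_b,F^b)}{\tau\sigma_u^2\norm{E_b}_F^2}.
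\]
Call block $b$ \emph{quiet} if $Q(r;I_b,F^b)\le\sigma^2$. In a quiet block the variance is at most $1/80$, so $|X_b|\ge1/2$ has probability at most $2e^{-10}<10^{-4}$. By Lemma~\ref{lem:count}(b), except with probability $e^{-c_0s}$, at most $2c_0s$ quiet blocks have $|X_b|\ge1/2$. By~\eqref{eq:level}, except with probability $e^{-c_0s}$, at most $2c_0s$ blocks are not quiet. Outside these two exceptional events, the test passes. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: the schedules exist.}
Let $s=s_\ell$, and draw $4\alpha_\beta s$ controllers independently from the distribution in Proposition~\ref{prop:dom}. By Lemma~\ref{lem:count}(a), a given $j$ receives an arc from fewer than $s$ of them with probability at most $e^{-s/4}$. Since $Ne^{-s/4}<1$, an $s$-schedule exists.

Fix one schedule for each epoch, and imagine that all epochs are run whether or not the algorithm has returned. The switching signal is then preset, so Lemma~\ref{lem:residual} applies in every block.

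\paragraph{Step 2: wrong answers.}
Fix $j\ne i_\star$ and an epoch $\ell$. By Lemma~\ref{lem:residual}(b), the test of $j$ against $i_\star$ satisfies the hypothesis of Proposition~\ref{prop:test}(a). It passes with probability at most $e^{-c_0s_\ell}\le\delta/(8N\ell^2)$. Summing over $j$ and $\ell$, the probability that a wrong index is ever returned is at most $\pi^2\delta/48<\delta/4$. This proves (a).

\paragraph{Step 3: termination.}
Put $m=h+\tau_0+\sigma^2/(\sigma_u^2\beta^2)$, and let $\ell_*$ be the first epoch with $\tau_{\ell_*}\ge80m$. Then $\tau_{\ell_*}\le160m$ and $\ell_*\le\log_2(160m)$. By Lemma~\ref{lem:residual}(a), $r^{i_\star}=y^\circ$. This signal does not depend on $u$ and has level $(\sigma,\tau_0)$. In the blocks selected for $i_\star$ we have $\norm{E_b}_F\ge\beta$, by the definition of an arc. By Proposition~\ref{prop:test}(b), all tests of $i_\star$ pass in epoch $\ell_*$, except with probability $2Ne^{-c_0s_{\ell_*}}\le\delta/4$.

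Together with Step 2, this shows that $i_\star$ is returned by the end of epoch $\ell_*$ with probability at least $1-\delta$. The number of steps is at most
\[
\sum_{\ell\le\ell_*}4\alpha_\beta s_\ell(h+\tau_\ell)\le16\,\alpha_\beta s_{\ell_*}\tau_{\ell_*}\lesssim\alpha_\beta\Psi(m).
\]
For $\beta=\gamma/L$, Proposition~\ref{prop:transfer} shows that all arcs are present. Then $\alpha_\beta=1$ and constant schedules are allowed, which gives~\eqref{eq:new}. If the level is known, run a single epoch with $s_1$ as before and with window length $\lceil80m\rceil$. The same two estimates apply. \qed

\medskip
Two features of this proof are used in Appendix~\ref{app:two}. First, the epochs may begin at any fixed time, after any preset switching, provided that the observers process the data from time $1$. Second, each $j$ may be tested only against a prescribed set $\mathcal R(j)$ of rivals, with separation required only for those pairs. Step 2 then bounds the probability of returning some $j$ with $i_\star\in\mathcal R(j)$, and Step 3 gives the same bound on the stopping time.

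\section{Proofs of Lemma~\ref{lem:explosive} and Theorem~\ref{thm:two}}\label{app:two}

\paragraph{Proof of Lemma~\ref{lem:explosive}.}
Suppose that controller $j$ does not stabilize model $i$, and take $\lambda$ and $(x,\check x)$ as in the statement. We start time at $0$ and allow complex signals, which does not change the norm of a real operator.

Released from $(x,\check x)$, the mismatched loop has output $\bar y_t=\lambda^tC_ix$ and plant input $\bar v=o+K_j\bar y$. Here $o$ is the free response of controller $j$ from $\check x$. Let $v'$ and $y'$ be the plant input and output of the matched loop of model $i$, released from $(x,0)$. The plant starts from $x$ in both cases, so $y=\bar y-y'$ and $v=\bar v-v'$ satisfy $y=P_iv$. Define
\[
u=v-K_jy=o+K_jy'-v' .
\]
Then $y=G_i^{(j)}u$ and $\norm u_{\ell_2}\le3\varrho^2$. Also $\norm{y_{h_0}}\ge\varepsilon_c(1+\varepsilon_a)^{h_0}-\varrho\ge6\varrho^3$. Hence $\opnorm{[G_i^{(j)}]_{h_0}}\ge2\varrho$. Since $\opnorm{[G_j^{(j)}]_{h_0}}\le\varrho$, the difference has operator norm at least $\varrho\ge1$, and its Frobenius norm is no smaller. \qed

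\paragraph{Proof of Theorem~\ref{thm:two}.}
Let $m$ be the argument of $\Psi$ in the statement.

In the first stage, keep controller $1$ in the loop. Run Algorithm~\ref{alg:main} with horizon $h_0$, threshold $1/L_0$ and error probability $\delta/2$. Test $j$ only against the set $\mathcal R(j)$ of models that controller $j$ does not stabilize. By Assumption~\ref{as:two}(ii) and Proposition~\ref{prop:transfer}, $|E^{(1)}_{ji}|_{h_0}\ge1/L_0$ for these pairs. By Appendix~\ref{app:main}, the stage returns a controller that does not stabilize the plant with probability at most $\delta/2$. Under the level hypothesis, with probability at least $1-\delta/2$ it returns a stabilizing one, in an epoch $\ell\le\log_2(160m)$ and after $\lesssim\Psi(m)$ steps.

Suppose that the first stage returns $k$ in epoch $\ell$. Switch to controller $k$, keep only the models that it stabilizes, and assign controller $k$ to all of them. By Assumption~\ref{as:two}(i), the new collection satisfies Assumption~\ref{as:sep}. It has $g=0$ and therefore $L=1$. Recompute the observers from time $1$ with the recorded data. Then run Algorithm~\ref{alg:main} with horizon $h$, threshold $\gamma$ and error probability $\delta_\ell=\delta/(4N\ell^2)$.

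The pair $(k,\ell)$ is random, so we use a union bound. For each fixed $\ell$ and each fixed stabilizing $k$, consider the preset experiment that switches to $k$ after epoch $\ell$. It coincides with the actual experiment whenever the first stage ends with $(k,\ell)$. Both parts of Theorem~\ref{thm:main} apply to it, with error probability $\delta_\ell$, and $\sum_{k,\ell}\delta_\ell\le\delta/2$. This proves both probability statements. For $\ell\le\log_2(160m)$, the second stage takes $\lesssim m\log(N\log(3m)/\delta_\ell)\lesssim\Psi(m)$ steps. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: the collection.}
Let $\mathsf e_0,\dots,\mathsf e_n$ be the standard basis of the state space, and let $\mathsf f_0,\dots,\mathsf f_a$ be that of the input space. Put $\epsilon=\gamma/\sqrt a$. For $(c,l)\in[a]\times[n]$, the model and its static controller are
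\[
A=0,\qquad C=I,\qquad B_{c,l}=\mathsf e_0\mathsf f_0^\top+\epsilon\,\mathsf e_l\mathsf f_c^\top,\qquad K_{c,l}=\sqrt a\,\mathsf f_c\mathsf e_0^\top .
\]
Under a controller of group $c'$, the closed-loop matrix of model $(c,l)$ is $\gamma\mathbf 1\{c=c'\}\mathsf e_l\mathsf e_0^\top$, whose square is zero. The first two Markov parameters are $B_{c,l}$ and $\gamma\mathbf 1\{c=c'\}\mathsf e_l\mathsf f_0^\top$, and the others vanish.

Under controller $(c,l)$, entry $(l,0)$ of the second Markov parameter is $\gamma$ for model $(c,l)$ and $0$ for every other model. So Assumption~\ref{as:sep} holds with $h=2$. We have $g\le\sqrt{2a}$ and $H\le2$, so $L\le6\sqrt a$. The controllers within a group coincide, so $\alpha_\gamma\le a$. The nominal output is white noise of covariance $2I$ passed through a filter of gain at most $2$. Proposition~\ref{prop:level}(a) gives the stated level.

\paragraph{Step 2: the information budget.}
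Fix a strategy. Let $\hat\imath$ be its answer by time $T$, with a dummy value if it has none. Let $\Pr_{c,l}$ be the law of the experiment up to time $T$ under model $(c,l)$. Let $\Pr_0$ be the law for the reference plant with $B=\mathsf e_0\mathsf f_0^\top$.

Put $\mu_t(c)=\epsilon v_t(c)/\sqrt2$ and $\omega_t(l)=y_{t+1}(l)/\sqrt2$, where the argument denotes a coordinate. Under $\Pr_0$, the variables $\omega_t(1),\dots,\omega_t(n)$ are independent standard Gaussians given the history up to $v_t$. The likelihood ratio is
\begin{equation}\label{eq:lr}
\frac{d\Pr_{c,l}}{d\Pr_0}=\exp\sum_{t<T}\Big(\mu_t(c)\,\omega_t(l)-\tfrac12\mu_t(c)^2\Big).
\end{equation}
Let $J_c=\sum_{t<T}\mu_t(c)^2$. Whichever controller is active,
\[
\sum_{c\ge1}v_t(c)^2\le2a\,y_t(0)^2+2\sum_{c\ge1}u_t(c)^2 .
\]
No controller acts on input coordinate $0$, so $\EE_0\,y_t(0)^2\le3$. The right side therefore has mean at most $8a$, and
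\[
\frac1a\sum_{c=1}^a\EE_0J_c\le J:=\frac{4\gamma^2T}a .
\]

\paragraph{Step 3: dependence on $\delta$.}
By~\eqref{eq:lr}, the relative entropy of $\Pr_0$ with respect to $\Pr_{c,l}$ is $\frac12\EE_0J_c$. The data processing inequality, applied to the event $\{\hat\imath\ne(c,l)\}$, gives
\[
\tfrac12\EE_0J_c\ge{\textstyle\Pr_0}\big(\hat\imath\ne(c,l)\big)\log(1/\delta)-\log2 .
\]
The probabilities on the right average to at least $1-1/N\ge1/2$ over the $N$ models. Since $\delta\le1/8$,
\begin{equation}\label{eq:delta}
J\ge\log\frac1{4\delta}\ge\max\Big\{\log2,\ \frac13\log\frac1\delta\Big\}.
\end{equation}

\paragraph{Step 4: dependence on $n$.}
Choose $c$ with $\EE_0J_c\le J$. The event $\mathcal A=\{J_c\le8J\}$ has $\Pr_0(\mathcal A)\ge7/8$. Let $Z_l$ be the right side of~\eqref{eq:lr} with $\mu_t(c)$ replaced by $\mu_t(c)\mathbf 1\{\sum_{t'\le t}\mu_{t'}(c)^2\le8J\}$. On $\mathcal A$, the variable $Z_l$ equals the likelihood ratio.

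The truncated coefficients are predictable, and their squares sum to at most $8J$. Conditioning one step at a time gives
\[
\EE_0Z_l=1,\qquad \EE_0Z_l^2\le e^{8J},\qquad \EE_0Z_lZ_{l'}=1\quad(l\ne l').
\]
Put $\bar Z=\frac1n\sum_lZ_l$ and $\theta=\sqrt{e^{8J}/n}$. Then $\EE_0|\bar Z-1|\le\theta$ and $\frac1n\EE_0\max_lZ_l\le\theta$. The answer $\hat\imath$ equals $(c,l)$ for at most one $l$, so
\[
\frac18\ge\frac1n\sum_l\EE_0\big[Z_l\mathbf 1_{\mathcal A}\mathbf 1\{\hat\imath\ne(c,l)\}\big]\ge\EE_0[\bar Z\mathbf 1_{\mathcal A}]-\frac1n\EE_0\max_lZ_l\ge\frac78-2\theta .
\]
Thus $\theta\ge3/8$, and so $e^{8J}\ge n/8$. By~\eqref{eq:delta}, $\log n\le8J+3\log2\le11J$ and $\log(1/\delta)\le3J$. Adding these gives $\log(n/\delta)\le14J=56\gamma^2T/a$. Since $n=N/a$, this is the claim. \qed

\end{document}
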